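# Binary Coding in Arbitrary Streams: An ℓ₂-Tail Guarantee for Gaussian Affinities with Polylogarithmic Update Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral binary codes are obtained by rounding a low-dimensional factorization of the Gaussian affinity matrix $W$ of $n$ points in $\mathbb R^d$. Ghashami and Abdullah gave the streaming guarantee $\|W^2-\tilde W\|_2\le\varepsilon\|W\|_F^2$ for separated points of bounded doubling dimension, given a random training set. We remove all three assumptions and strengthen the conclusion. In one pass over any points in any order, we learn an embedding into $k+O(\varepsilon^{-2})$ dimensions whose Gram matrix is within $\varepsilon\|W-W_k\|_F+\eta$ of $W$ in spectral norm. Space and time per point are polynomial in $d,k,1/\varepsilon$ and $\log(n/\eta)$. Nyström methods can need $\Omega(\sqrt n)$ landmarks even for error $\|W\|_F/4$. The main tool is a dimension-free inequality relating the spectral norm, the Frobenius norm and the maximum kernel density.

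## 1 Introduction

Short binary codes allow proximity search over collections too large to keep in their original form. A standard way to learn them is to embed the points so that inner products imitate Gaussian affinities, and then keep the sign of each coordinate [2]. The embedding is the expensive step, since it comes from the leading eigenvectors of an $n\times n$ matrix.

When the points arrive in a stream, we want three things from the learner:

1. Its memory and update time should grow only polylogarithmically with $n$.
2. It should work for every point set and every arrival order.
3. Its error should be small compared with the part of the spectrum that a short code must discard.

The third requirement has a weak and a strong form. The discarded eigenvalues can be measured in $\ell_1$, through the trace, or in $\ell_2$, through the Frobenius norm. The two can differ by a factor of about $\sqrt n$. If the data consist of repeated, mutually distant points, the eigenvalues are essentially the multiplicities, and the $\ell_2$ form is the tail guarantee of CountSketch [11]. We obtain that guarantee for every Gaussian affinity matrix.

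## 2 Background and Notation

We write $X_{t,:}$ for a row of $X$, $X_{B,:}$ for a set of rows, and $M_{BB}$ for a principal submatrix. Besides the spectral and Frobenius norms we use the Schatten norm $\|X\|_{S_4}=\|XX^T\|_F^{1/2}$, which satisfies $\|X^TY\|_F\le\|X\|_{S_4}\|Y\|_{S_4}$. Eigenvalues $\lambda_i(M)$ are listed in decreasing order. For $M\succeq0$ the list is padded with zeros, and $M_k$ is the best rank-$k$ approximation.

We use three standard facts without comment:

- Weyl's inequalities.
- If $|X_{ij}|\le Y_{ij}$ for all $i,j$, then $\|X\|_2\le\|Y\|_2$.
- The square root is operator monotone, and hence $\|M^{1/2}-N^{1/2}\|_2\le\|M-N\|_2^{1/2}$ for $M,N\succeq0$.

### 2.1 Related Works

Ghashami and Abdullah [1] compute affinities to a uniform training set of size $\varepsilon^{-1}\operatorname{polylog}(n)\log(1/\delta)$ and compress them with Frequent Directions. Their main theorem states $\|W^2-\tilde W\|_2\le\varepsilon\|W\|_F^2$ under separation and bounded doubling dimension. These assumptions make every row sum of $W$ polylogarithmic, while $\|W\|_F^2\ge n$. On such inputs $\tilde W=0$ already meets the bound unless $\varepsilon\le\operatorname{polylog}(n)/n$. The difficult inputs are therefore the ones the assumptions exclude.

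Later work handles arbitrary data with errors governed by the trace. Ghashami, Perry and Phillips [3] obtain spectral error $\varepsilon n$ in one pass. Ridge leverage sampling, as in Calandriello, Lazaric and Valko [4] and Musco and Musco [5], gives spectral error $\lambda$ with about $\operatorname{Tr}(W(W+\lambda I)^{-1})$ Nyström landmarks, and [4] uses one pass. The oblivious sketches of Ahle et al. [6] scale with the same quantity.

For $\lambda=\varepsilon\|W\|_F$ these bounds give about $\sqrt n/\varepsilon$ landmarks, and the factor $\sqrt n$ is necessary for Nyström approximation from data points. To see this, take a near-regular simplex in dimension $O(\log^3n)$ with off-diagonal affinities in $[\mu,2\mu]$, where $\mu=n^{-1/2}$. Then $\|W\|_F\le\sqrt{5n}$. Any set $J$ of $m\le\sqrt n/16$ landmarks has $W_{JJ}\succeq\frac78I$. The flat unit vector $u$ on the other points satisfies
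$$u^T(W-W_{:,J}W_{JJ}^{-1}W_{J,:})u\ge(n-m)\big(\mu-\tfrac{32}{7}m\mu^2\big)>\|W\|_F/4 .$$

Errors on the Frobenius scale are known with stronger access to the matrix. Musco and Woodruff [7] obtain relative Frobenius error using random access to entries. Length-squared sampling [8] and the eigenvector algorithm of Bhattacharjee, Musco and Rutkowski [9] reach additive Frobenius-scale error when the column norms are supplied. In the streaming model, Zhang [10] estimates scalar statistics of $W$, such as the sum of its entries, for fixed $d$.

Several of our ingredients come from earlier work:

- Our nested subspaces are tensor trains [12], grown by appending vectors as in [13] and in online PCA [15].
- Sweeping through the factors to control all product vectors follows the improper learner of Bakshi et al. [14].
- Lemma 2 is a sequential form of the tensor sketch in [6].
- We use partial transposition [16], dyadic triangular truncation [17] and online leverage scores [18].
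- Conditioning to remove correlations, used in Lemma 3, is the idea behind correlation rounding [19].
- Deleting entries of sampled columns appears, with a different rule, in [9].

### 2.2 Our Result

Theorem 12 gives a one-pass algorithm that returns a map $\psi:\mathbb R^d\to\mathbb R^{k+\lceil4/\varepsilon^2\rceil}$. With probability $1-\delta$, the matrix $\Psi$ with rows $\psi(x_t)$ satisfies
$$\|W-\Psi\Psi^T\|_2\le\varepsilon\|W-W_k\|_F+\eta .$$
Space, update time and the time to evaluate $\psi$ are polynomial in $d,k,1/\varepsilon$ and $\log(n/(\eta\delta))$.

Compared with [1], we make no assumption on the data, we approximate $W$ itself, and the error depends only on the tail of the spectrum. Corollary 13 recovers the inequality of [1] for all inputs, at a cost linear in $d$. To our knowledge, the best previous one-pass space bound even for error $\varepsilon\|W\|_F$ on arbitrary high-dimensional data grew as $\sqrt n$. Our polynomials have large degree, so the improvement is asymptotic.

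## 3 Setup and Algorithm

### 3.1 Model and Setup

Points $x_1,\dots,x_n\in\mathbb R^d$ arrive in a fixed but arbitrary order, with $n$ known and repetitions allowed. After rescaling, $W_{tt'}=e^{-\|x_t-x_{t'}\|^2}$. We count real words and arithmetic operations, and allow elementary functions, random reals and exact eigendecomposition of stored matrices.

Fix $k\ge1$ and $\varepsilon,\eta,\delta\in(0,1)$. For a large absolute constant $c_0$, put
$$L=\Big\lceil c_0\log\frac{2ndk}{\varepsilon\eta\delta}\Big\rceil,\qquad \zeta=e^{-L^2},\qquad h=dL,\qquad T=100hL,\qquad D=(2T^2+1)^2 .$$
We write *poly* for a fixed polynomial in $d,k,1/\varepsilon,L$. An event holds *whp* if it fails with probability at most $n^{O(1)}\mathrm{poly}\cdot e^{-L}$. For large $c_0$, all such events below hold together with probability $1-\delta$, and $\zeta\le\eta/\mathrm{poly}$ for each polynomial that occurs.

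**Product features.** Let $\bar x\in\mathbb R^h$ list each coordinate of $x/\sqrt L$ exactly $L$ times. This preserves distances. Draw periods $T_1,\dots,T_h$ independently, with $1/T_j$ uniform in $[1/(2T),1/T]$. Poisson summation gives
$$\sum_{m\in\mathbb Z}e^{-(s+mT_j)^2/2}=\frac{\sqrt{2\pi}}{T_j}\sum_{b\in\mathbb Z}e^{-2\pi^2b^2/T_j^2}\cos\frac{2\pi bs}{T_j}.$$
Keep the terms $|b|\le T^2$, form the corresponding vector of weighted sines and cosines, normalize it, and take its tensor square. The result is a $T_j$-periodic unit vector $\varphi_j(s)\in\mathbb R^D$. Bounding the tails of the two series gives
$$0\le\langle\varphi_j(s),\varphi_j(s')\rangle=e^{-\operatorname{dist}(s-s',\,T_j\mathbb Z)^2}\pm O(e^{-T^2/8}).\tag{1}$$

Let $\phi(x)=\bigotimes_{j\le h}\varphi_j(\bar x_j)$, with prefixes $\phi_{\le j}$ and suffixes $\phi_{>j}$. Empty products equal $1$. Let $A$ have rows $\phi(x_t)$, and put $K=AA^T$. These long vectors are never written out. For weights $w\in[0,1]^n$, let $K^j[w]$ be the Gram matrix of the vectors $\sqrt{w_t}\,\phi_{>j}(x_t)$. Its entries are nonnegative.

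**Lemma 1.** *Whp, $\|K-W\|_F\le\zeta$.*

*Proof.* Fix two points. If their barred coordinates all differ by at most $T/2$, then (1) bounds the error in their entry by $O(he^{-T^2/8})$.

Otherwise some difference $s$ with $|s|>T/2$ occurs in $L$ factors. In each of them, $s/T_j$ is uniform on an interval of length at least $1/4$, so it lies within $1/40$ of an integer with probability at most $1/4$. Hence, except with probability $4^{-L}$, the entries of both $K$ and $W$ are $O(e^{-T^2/1600})$. A union bound over pairs finishes the proof. ∎

**Chains.** A *chain* consists of subspaces $U_0=\mathbb R$ and $U_j\subseteq U_{j-1}\otimes\mathbb R^D$, with orthogonal projections $P_j$. We store an orthonormal basis of $U_j$ in the coordinates of $U_{j-1}\otimes\mathbb R^D$. Let $V_j$ be the orthogonal complement of $U_j$ in that space, and define
$$y_j(x)=(P_{j-1}\otimes I)\phi_{\le j}(x),\qquad r_j(x)=(I-P_j)y_j(x)\in V_j .$$
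Their coordinates are computed by the recursion $y_{j+1}=P_jy_j\otimes\varphi_{j+1}$. Telescoping gives
$$\phi(x)=P_h\phi(x)+\sum_{j=1}^h r_j(x)\otimes\phi_{>j}(x).\tag{2}$$
The terms lie in the mutually orthogonal spaces $U_h$ and $V_j\otimes\mathbb R^{D^{h-j}}$. Our chains start with $U_j=\{0\}$ for $j\ge1$ and only grow. When they grow, stored coordinates are padded with zeros.

**A sketch.** Consider a sequence of pairs $(y_t,g_t)$, where $y_t$ has poly many coordinates and $g_t=\phi_{>j}(x_t)$ for a fixed $j$. Define
$$C=\sum_t(y_t\otimes g_t)(y_t\otimes g_t)^T,\qquad G=\sum_{t,t'}\langle y_t,y_{t'}\rangle\langle g_t,g_{t'}\rangle^2\,y_ty_{t'}^T .$$
Then
$$a^TGa=\|C(a\otimes I)\|_F^2=\Big\|\sum_t\langle y_t,a\rangle\,y_t\otimes g_t\otimes g_t\Big\|^2,\qquad \operatorname{Tr}G=\|C\|_F^2.\tag{3}$$

**Lemma 2.** *Let $\beta=1/\mathrm{poly}$. For a fixed sequence, one can maintain $\hat G\succeq0$ in poly space and update time so that whp, for every prefix,*
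$$\|\hat G-G\|_2\le\beta\operatorname{Tr}G,\qquad|\operatorname{Tr}\hat G-\operatorname{Tr}G|\le\beta\operatorname{Tr}G .$$
*We call $\beta$ the accuracy of the sketch.*

*Proof.* The vector $g_t\otimes g_t$ has at most $2h$ factors $v_i\in\mathbb R^D$. Starting from $\xi=1$, repeatedly replace $\xi$ by $S_i(\xi\otimes v_i)$, and call the result $\xi_t$. The matrices $S_i$ are drawn once and have $R=O(h^2L/\beta^2)$ rows of independent $N(0,1/R)$ entries. Maintain $M_u=\sum_t(\xi_t)_u\,y_ty_t^T$ for each coordinate $u$, and set $\hat G=\sum_uM_u^2$.

Let $X_a$ be the tensor in (3). Then $a^T\hat Ga$ is the squared norm of $X_a$ after the $S_i$ are applied. Each $S_i$ multiplies the squared norm of a fixed tensor by a convex combination of independent $\chi^2_R/R$ variables, which is $1\pm\beta/(4h)$ whp. The total distortion is therefore $1\pm\beta$.

Let $(a_i,\mu_i)$ be the at most $n$ eigenpairs of $G$ with $\mu_i>0$. The tensors $X_{a_i}/\sqrt{\mu_i}$ are orthonormal. Applying the distortion bound to them and to their pairwise sums and differences gives $|a_i^T(\hat G-G)a_l|\le\beta\sqrt{\mu_i\mu_l}$. Also, $\hat G$ vanishes on $\ker G$. Thus $\|\hat G-G\|_F\le\beta\operatorname{Tr}G$, and the trace bound follows from the diagonal. Take a union bound over prefixes. ∎

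### 3.2 Streaming Binary Coding Algorithm

The first routine, Peel, moves the very large eigenvalues into a chain. What remains is controlled by weighted Gaussian-like matrices whose Frobenius norms are within a polynomial factor of the tail. The second routine, Score, finds the points that matter for those matrices, so that we can sample them.

Given a guess $\tau\ge\eta$ for $\|K-K_k\|_F$, set
$$\theta=256k^3\tau,\quad N_0=512k^5L^2h^2,\quad \ell=2N_0,\quad f_0=2N_0\theta\sqrt{\ell D},\quad f=h^2f_0 .$$
For a parameter $\nu=1/\mathrm{poly}$, fixed in the proof of Theorem 12, set
$$\gamma=(\nu/6)^{14},\qquad\alpha=\gamma/(2h^2L^2),\qquad\ell'=16L^6/\alpha^2 .$$
All sketches use independent randomness.

> **Algorithm 1: Peel.** The stream is cut into periods, and the chain is fixed within each. A period starts with fresh empty sketches $\hat G_1,\dots,\hat G_h$ of accuracy $1/(16k^2)$. On input $x_t$:
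>
> 1. For every $j$, insert $(r_j(x_t),\phi_{>j}(x_t))$ into $\hat G_j$.
> 2. If $\operatorname{Tr}\hat G_j\ge2\theta^2$ for some $j$, one such level *closes* the period. Add a top eigenvector of $\hat G_j$ to $U_j$. Then add $\phi_{\le i}(x_t)$ to $U_i$ for $i=1,\dots,h$. Abort at the $N_0$-th closing.
> 3. Using the updated chain, emit $z_t=P_h\phi(x_t)$ and the weights $w^j_t=\|r_j(x_t)\|^2$.

> **Algorithm 2: Score$(j)$.** The input is $\chi_t=\sqrt{w^j_t}\,\phi_{>j}(x_t)$. Number its factors $1,\dots,h'=h-j$, and count $\sqrt{w_t^j}$ as part of every prefix. Keep a separate chain, and sketches of accuracy $\alpha^2/(16L^4)$ that are never reset. On input $\chi_t$, for $i=1,\dots,h'$:
>
> 1. Insert $\big((P_{i-1}\otimes I)\chi_{t,\le i},\ \chi_{t,>i}\big)$ into $\hat G_i$.
> 2. Add to $U_i$ all eigenvectors of $(I-P_i)\hat G_i(I-P_i)$ with eigenvalue at least $2\alpha^2f_0^2$.
>
> Then emit $s^j_t=\|P_{h'}\chi_t\|^2$.

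> **Algorithm 3: Main.** In parallel for $\tau=\eta,2\eta,4\eta,\dots$, up to the first value that is at least $n$:
>
> 1. Run Peel and Score$(1),\dots,$ Score$(h)$.
> 2. Maintain $\Omega_t=fI+\sum_{t'\le t}z_{t'}z_{t'}^T$, and give $x_t$ the weight
> $$\omega_t=\frac1n+\frac{z_t^T\Omega_t^{-1}z_t}{\nu}+\sum_j\frac{s_t^j}{\gamma f_0}.$$
> 3. Keep poly many independent one-item weighted reservoirs. They yield independent samples $(x_t,p_t)$ from the distribution $p_t=\omega_t/\sum_{t'}\omega_{t'}$.
>
> At the end, take the smallest $\tau$ that did not abort. Build $\psi$ from its chain and samples as in the proof of Theorem 12. The codeword of $x$ is $\operatorname{sign}\psi(x)$.

Score controls only product directions. The next lemma explains why this suffices: an eigenvalue comparable to the Frobenius norm is always witnessed by a single center, which need not be a data point. The Frobenius factor cannot be dropped, since for the unweighted cube $\{0,1\}^d$ one has $\|M\|_2=(1+1/e)^d$ but $Q=(2/\sqrt e)^d$.

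**Lemma 3.** *For points $x_i$ in any Euclidean space and weights $w_i\ge0$, let*
$$M_{ij}=\sqrt{w_iw_j}\,e^{-\|x_i-x_j\|^2},\qquad Q=\sup_c\sum_iw_ie^{-2\|x_i-c\|^2}.$$
*Then $\|M\|_2^{14}\le Q\,\|M\|_F^{13}$.*

*Proof.* Notation in this proof is local. Discard zero weights and put $F=\|M\|_F^2$.

*Step 1: a coupling.* Let $\Lambda$ be the maximum of $\sum_{ij}(p_ip_jM_{ij})^{2/3}$ over probability vectors $p$. For a nonnegative top unit eigenvector $u$, Hölder's inequality gives
$$\|M\|_2=\sum_{ij}(u_i^2u_j^2M_{ij})^{1/2}M_{ij}^{1/2}\le\Lambda^{3/4}F^{1/4}.\tag{4}$$
A maximizer $p$ is positive, because moving mass $s$ to an empty coordinate gains order $s^{2/3}$ and loses $O(s)$. The Lagrange conditions then say that $\Pi_{ij}=(p_ip_jM_{ij})^{2/3}/\Lambda$ is a distribution with both marginals $p$.

Put $R_{ij}=\Pi_{ij}/(p_ip_j)$ and $\mathcal H=\sum_ip_i\log(w_i/p_i)$. Then $\sum_{ij}p_ip_jR_{ij}^3=F/\Lambda^3$. Every pair $(I,I')$ with both marginals $p$ satisfies
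$$\mathbb E\log R_{II'}=\tfrac23\big(\mathcal H-\mathbb E\|x_I-x_{I'}\|^2\big)-\log\Lambda.\tag{5}$$
Draw $(I,J)\sim\Pi$. Let $D_1=\mathbb E\|x_I-x_J\|^2$, and let $\iota=\mathbb E\log R_{IJ}\ge0$ be the mutual information of $I$ and $J$.

*Step 2: a second observation helps little.* The kernel $e^{-\frac23\|x-x'\|^2}$ is a constant multiple of $\int e^{-\frac43\|y-x\|^2}e^{-\frac43\|y-x'\|^2}dy$. So $\Pi_{ij}=\int a_ia_j\,dy$ for positive functions $a_i$. With $\pi_i=a_i/\sum_la_l$ and $dq=(\sum_la_l)^2dy$, this reads $\Pi_{ij}=\int\pi_i\pi_j\,dq$. We may thus generate $I$ and $J$ by drawing $Y\sim q$ and then sampling twice independently from $\pi(Y)$.

Let $Y'$ be a conditionally independent copy of $Y$ given $I$. The pair $(Y,Y')$ has density $S(y,y')=\sum_i\pi_i(y)\pi_i(y')/p_i$ with respect to $q\otimes q$. Let $I'$ be a conditionally independent copy of $I$ given $(Y,Y')$. The joint density of $(I,I',Y,Y')$ is
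$$\frac{\pi_i(y)\pi_i(y')\pi_{i'}(y)\pi_{i'}(y')}{p_ip_{i'}S(y,y')}.$$
Consequently
$$\mathbb E[R_{II'}S(Y,Y')]=\sum_{i,i'}R_{ii'}\frac{\Pi_{ii'}^2}{p_ip_{i'}}=\frac F{\Lambda^3}.$$
The quantity $\mathbb E\log S(Y,Y')$ is a relative entropy and so is nonnegative. Jensen's inequality now gives $\mathbb E\log R_{II'}\le\log(F/\Lambda^3)$. Put $D_2=\mathbb E\|x_I-x_{I'}\|^2$. Subtracting the two instances of (5) yields
$$D_1-D_2\le\tfrac32\log(F/\Lambda^3).\tag{6}$$

*Step 3: the center.* Define $\mu(Y)=\mathbb E[x_I\mid Y]$, $c_i=\mathbb E[\mu(Y)\mid I=i]$, and
$$\kappa=\mathbb E\|\mu(Y)-c_I\|^2=\tfrac12\mathbb E\|\mu(Y)-\mu(Y')\|^2.$$
The least mean squared error in predicting $x_I$ is $D_1/2$ from $Y$, and $D_2/2$ from $(Y,Y')$. By the parallelogram law, the predictor $(\mu(Y)+\mu(Y'))/2$ has error $D_1/2-\kappa/2$. Hence $\kappa\le D_1-D_2$.

Since $I$ and $J$ are independent given $Y$, we also have $\mathbb E\|x_J-c_I\|^2=D_1/2+\kappa$. For each $i$, Jensen's inequality gives
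$$\log Q\ge\sum_j\frac{\Pi_{ij}}{p_i}\Big(\log\frac{w_jp_i}{\Pi_{ij}}-2\|x_j-c_i\|^2\Big).$$
Average over $i\sim p$, and use (5) and (6):
$$\log Q\ge\mathcal H-\iota-D_1-2\kappa=\tfrac32\log\Lambda+\tfrac\iota2-2\kappa\ge\tfrac{21}2\log\Lambda-3\log F .$$
By (4), $\Lambda^3\ge\|M\|_2^4/F$. Therefore $Q\ge\|M\|_2^{14}/F^{13/2}$. ∎

**Corollary 4.** *Let $w\in[0,1]^n$, and let $Q$ be the maximum of $\sum_tw_t\langle\phi_{>j}(x_t),v\rangle^2$ over unit product vectors $v$. Then*
$$\|K^j[w]\|_2\le2(Q+\zeta)^{1/14}\big(\|K^j[w]\|_F+\zeta\big)^{13/14}+\zeta .$$

*Proof.* View the barred coordinates with index $i>j$ as points of the torus $\prod_{i>j}\mathbb R/T_i\mathbb Z$. By (1), the features of any two torus points at distance $\varrho$ have inner product $e^{-\varrho^2}\pm\zeta'$, where $\zeta'=\zeta/(4n)$.

Cut each circle at a uniform point and unroll it. Let $M$ be the matrix of Lemma 3 for the resulting Euclidean points. Cutting never decreases distances, so $\|M\|_F\le\|K^j[w]\|_F+\zeta$. Taking $v=\bigotimes_i\varphi_i(c_i)$ likewise shows that the density in Lemma 3 is at most $Q+\zeta$ at every center $c$.

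A distance $\varrho\le50L$ is changed with probability at most $h\varrho/T\le1/2$. Pairs at larger distance have inner product at most $2\zeta'$. Thus $\mathbb EM_{tt'}\ge\frac12K^j[w]_{tt'}-\zeta'$ for all pairs. Testing against a nonnegative top eigenvector of $K^j[w]$ gives a cut with $\|M\|_2\ge\frac12\|K^j[w]\|_2-\zeta/4$. Apply Lemma 3 to that cut. ∎

## 4 Error Analysis

We analyze Peel and Score in turn, and then reconstruct $W$ from the samples. The reconstruction uses the following consequence of [20, Theorem 3.4].

**Bernstein Inequality in Hilbert Space.** If $\xi_a$ are independent mean-zero vectors with $\|\xi_a\|\le b$ and $\sum_a\mathbb E\|\xi_a\|^2\le v$, then
$$\Pr\Big[\Big\|\sum_a\xi_a\Big\|\ge s\Big]\le2\exp\Big(\frac{-s^2}{2v+2bs/3}\Big).$$
In particular, the sum has norm $O(\sqrt{vL}+bL)$ whp.

The first lemma shows that closing a period finds a substantial direction.

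**Lemma 5.** *Let $C,G$ be as in (3). Suppose $\|C-C_k\|_F\le\tau$ and $F:=\|C\|_F\ge4k\tau$. Then $\|G\|_2\ge F^2/(4k^2)$. Moreover, for every unit $a$ with $a^TGa\ge F^2/(8k^2)$ there is a unit $b$ with*
$$(a\otimes b)^TC(a\otimes b)\ge F/(16k^3).$$

*Proof.* Let $\lambda_i$ be the eigenvalues of $C$. Reshape its unit eigenvectors into matrices $B_i$, with rows indexed by the first tensor factor. Then $a^TGa=\sum_i\lambda_i^2\|B_i^Ta\|^2$.

Let $\Gamma$ denote transposition in the second factor. It is a Frobenius isometry that fixes $C=\sum_ty_ty_t^T\otimes g_tg_t^T$. Hence $\|C_k-C_k^\Gamma\|_F\le2\tau$, and $\langle C_k,C_k^\Gamma\rangle\ge F^2-3\tau^2\ge F^2/2$. With $S=\sum_{i\le k}\lambda_iB_iB_i^T$,
$$\langle C_k,C_k^\Gamma\rangle=\sum_{i,l\le k}\lambda_i\lambda_l\operatorname{Tr}\big((B_i^TB_l)^2\big)\le\sum_{i,l\le k}\lambda_i\lambda_l\|B_i^TB_l\|_F^2=\operatorname{Tr}S^2\le\|S\|_2\sqrt k\,F .$$
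So some unit $a$ has $\sum_{i\le k}\lambda_i\|B_i^Ta\|^2\ge F/(2\sqrt k)$. Since $\|B_i^Ta\|\le1$, Cauchy–Schwarz gives $a^TGa\ge F^2/(4k^2)$.

For the second claim, the indices $i>k$ contribute at most $\tau^2\le F^2/(16k^2)$ to $a^TGa$. Some $i\le k$ therefore has $\lambda_i^2\|B_i^Ta\|^2\ge F^2/(16k^3)$. Take $b$ parallel to $B_i^Ta$ and use $\lambda_i\le F$. ∎

**Lemma 6.** *Whp the following hold.*

(a) *If $\tau\ge\|K-K_k\|_F$, then Peel does not abort.*

(b) *For every $\tau$, as long as Peel has not aborted, $\dim U_j\le\ell$ and $\|K^j[w^j]\|_F\le f_0$ for all $j$.*

*Proof.* Given the past, the pairs a new period would see if it never closed are fixed, so Lemma 2 applies. It gives two facts. At every level, the matrix $C$ of a period without its closing point has $\|C\|_F\le2\theta$. At the closing level, with that point included, $\|C\|_F\ge\theta$.

(b) Each closing adds at most two dimensions per level, and the closing point has zero weights. Within a period, $\sum_tw_t^jg_tg_t^T$ is the sum of at most $\ell D$ diagonal blocks of $C$. Its Frobenius norm is thus at most $2\theta\sqrt{\ell D}$. Sum over at most $N_0$ periods.

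(a) Suppose Peel aborts. Then some level $j$ closes $N\ge512k^5L^2h$ periods $I_1,\dots,I_N$. The matrix $C$ of such a period is a compression of $\sum_{t\in I_i}\phi(x_t)\phi(x_t)^T\preceq A^TA$, so $\|C-C_k\|_F\le\tau$.

By Lemmas 2 and 5, the added unit eigenvector $a_i$ satisfies $a_i^TGa_i\ge\|C\|_F^2/(8k^2)$. Lemma 5 then supplies a unit vector $v_i=a_i\otimes b_i$ with
$$\|A_{I_i,:}v_i\|^2\ge\theta/(16k^3)=16\tau .$$
The $v_i$ are orthonormal because the $a_i$ are. Let $u_i\in\mathbb R^n$ be the unit vector supported on $I_i$ and parallel to $A_{I_i,:}v_i$. The $u_i$ are also orthonormal. Put $M_{ii'}=u_i^TAv_{i'}$, so that $M_{ii}\ge4\sqrt\tau$.

For $i'>i$, the vector $v_{i'}$ is orthogonal to the space $U_h$ of period $I_i$ and to the feature vector of that period's closing point. Bessel's inequality and the orthogonal decomposition (2) give $\sum_{i'>i}M_{ii'}^2\le2h\theta$.

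Take a uniformly random principal submatrix of $M$ of order $s=kL$. Its strictly upper triangular part has expected squared Frobenius norm at most $2h\theta s^2/N\le\tau$. Fix a submatrix that meets this bound, and let $\Delta$ be its lower triangular part, including the diagonal.

The singular values of $A$ are at most $\sqrt n$, and all but $k$ are at most $\sqrt\tau$. Those of $\Delta$ exceed these bounds by at most $\sqrt\tau$. Hence
$$(4\sqrt\tau)^s\le\det\Delta\le(\sqrt n+\sqrt\tau)^k(2\sqrt\tau)^{s-k}.$$
This implies $2^L\le1+\sqrt{n/\eta}$, contradicting the choice of $L$. ∎

Score applies a different projection to each point. The next lemma bounds the cost of doing so.

**Lemma 7.** *Let $\Pi_1\preceq\dots\preceq\Pi_n$ be orthogonal projections, and let $\bar X_{t,:}=X_{t,:}(I-\Pi_t)$. Then*
$$\|\bar X\|_{S_4}\le L\|X\|_{S_4},\qquad\|\bar X\|_2\le L\max_t\|X_{\le t,:}(I-\Pi_t)\|_2 .$$

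*Proof.* With $\Pi_{n+1}=I$ and $\Delta_s=\Pi_s-\Pi_{s-1}$, we have $\bar X=\sum_{t<s}e_te_t^TX\Delta_s$. Group the pairs $(t,s)$ by their lowest common ancestor in a balanced binary tree on $\{1,\dots,n+1\}$.

The nodes at one depth contribute blocks of $X$ with disjoint row sets and mutually orthogonal right projections. Their sum is an average of matrices $D_1XD_2$ with $\|D_1\|_2,\|D_2\|_2\le1$, obtained by giving each block a random sign on both sides. So its $S_4$ norm is at most $\|X\|_{S_4}$. Its spectral norm is that of the largest block, and a block with last row $t$ has norm at most $\|X_{\le t,:}(I-\Pi_t)\|_2$. There are at most $L$ depths. ∎

**Lemma 8.** *Suppose $\|K^j[w^j]\|_F\le f_0$. Whp, the subspaces of Score$(j)$ have dimension at most $\ell'$, the scores sum to at most $\ell'f_0$, and every $B\subseteq\{1,\dots,n\}$ satisfies*
$$\sum_{t\in B}s^j_t\le\gamma f_0\quad\Longrightarrow\quad\|K^j[w^j]_{BB}\|_2\le\nu f_0 .$$

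*Proof.* Fix a level $i$. Its input pairs $(y_t,g_t)$ do not depend on its own sketch, so Lemma 2 applies. Write $P^t,C^t,G^t$ for the objects of this level after step $t$.

Let $X$ have rows $y_t\otimes g_t$. These rows are images of the $\chi_t$ under nested projections, so Lemma 7 gives $\|X\|_{S_4}\le2L\sqrt{f_0}$. Thus $\operatorname{Tr}G^t\le16L^4f_0^2$, and the sketch error is at most $\alpha^2f_0^2$. It follows that:

- every unit vector $a$ added at step $t$ has $a^TG^ta\ge\alpha^2f_0^2$;
- every unit vector $a$ with $P^ta=0$ has $a^TG^ta\le3\alpha^2f_0^2$.

*Dimension.* Let $\Delta_s=P^s-P^{s-1}$, and let $\bar X$ have rows $(I-P^{t-1})y_t\otimes g_t$. By (3) and the orthogonality of the $\Delta_s$,
$$\alpha^2f_0^2\dim U_i\le\sum_s\operatorname{Tr}(\Delta_sG^s)=\Big\|\sum_t(P^n-P^{t-1})y_t\otimes g_t\otimes y_t\otimes g_t\Big\|^2\le\|\bar X^TX\|_F^2 .$$
By Lemma 7 the right side is at most $L^2\|X\|_{S_4}^4\le16L^6f_0^2$. Hence $\dim U_i\le\ell'$.

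Each score is at most the squared projection of $\chi_t$ onto the final $U_{h'}$. So the scores sum to at most $\ell'\|K^j[w^j]\|_2\le\ell'f_0$.

*The implication.* Fix a unit product vector $v$, and put $b=v_{>i}$. For unit $a$ with $P^ta=0$, (3) gives
$$\sum_{t'\le t}\langle y_{t'},a\rangle^2\langle g_{t'},b\rangle^2\le\|C^t(a\otimes I)\|_F\le2\alpha f_0 .$$
Apply the second bound of Lemma 7 to the rows $\langle g_t,b\rangle y_t$. This yields
$$\sum_t\langle(I-P^t)y_t\otimes g_t,\ v\rangle^2\le2L^2\alpha f_0 .$$
Now decompose each $\chi_t$ as in (2), using the chain after step $t$. The triangle inequality gives
$$\Big(\sum_{t\in B}\langle\chi_t,v\rangle^2\Big)^{1/2}\le\sqrt{\gamma f_0}+hL\sqrt{2\alpha f_0}=2\sqrt{\gamma f_0}.$$
Apply Corollary 4 with the weights restricted to $B$, and use $\zeta\le\gamma f_0$. We obtain
$$\|K^j[w^j]_{BB}\|_2\le2(5\gamma f_0)^{1/14}(2f_0)^{13/14}+\gamma f_0\le6\gamma^{1/14}f_0=\nu f_0.\qquad∎$$

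Fix a guess $\tau$ that did not abort. Let $Z$ have rows $z_t$, and put $E=A-Z$. Set $\rho=(1+\ell L/\nu+h\ell'/\gamma)^{-1}$, and call a set $B$ *light* if $p(B)\le\rho$.

**Corollary 9.** *Whp $\|EE^T\|_F\le f$, and every light $B$ satisfies*
$$\|E_{B,:}\|_2^2\le\nu f,\qquad\|Z_{B,:}\Omega_n^{-1/2}\|_2^2\le\nu .$$

*Proof.* We have $z_t^T\Omega_t^{-1}z_t\le\log(\det\Omega_t/\det\Omega_{t-1})$, so these terms sum to at most $\ell\log(1+n/f)\le\ell L$. With Lemma 8 this gives $\sum_t\omega_t\le1/\rho$. A light set therefore has $\sum_{t\in B}\omega_t\le1$. The bound on $Z$ follows because $\Omega_n\succeq\Omega_t$.

By (2), $E=\sum_jE^j$, where row $t$ of $E^j$ is $r_j(x_t)\otimes\phi_{>j}(x_t)$ for the chain of Peel after step $t$. The entries of $E^j(E^j)^T$ are bounded in absolute value by those of $K^j[w^j]$. Lemmas 6 and 8 give $\|E^j\|_{S_4}^2\le f_0$ and $\|E^j_{B,:}\|_2^2\le\nu f_0$. Apply the triangle inequality over $j$ and use $f=h^2f_0$. ∎

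From here on we condition on all randomness except the reservoirs. Each application of the next two lemmas uses fresh samples.

**Lemma 10.** *Suppose row $t$ of $Y$ is computable from $x_t$, $\|Y\|_F^2\le M$, and $\|Y_{B,:}\|_2^2\le\sigma\le M$ for all light $B$. From $O(LM^2/(\rho\sigma)^2)$ samples one can compute $H\succeq0$ with $\|H-Y^TY\|_2\le2\sigma$ whp.*

*Proof.* The set $B=\{t:\|Y_{t,:}\|^2>Mp_t/\rho\}$ is light, and membership can be tested for a sample. Average $\mathbf 1[t\notin B]\,Y_{t,:}^TY_{t,:}/p_t$ over the samples. The bias is $\|Y_{B,:}\|_2^2\le\sigma$. Each term has Frobenius norm at most $M/\rho$, so Bernstein's inequality bounds the deviation by $\sigma$. ∎

**Lemma 11.** *Let $N\succeq0$ have nonnegative entries, with $N_{tt'}$ computable from $x_t$ and $x_{t'}$. Suppose $\|N\|_F\le1$ and $\|N_{BB}\|_2\le\nu$ for all light $B$. From poly many samples one can build a map with poly many coordinates, whose values at the $x_t$ form a matrix $\Phi$ with $\|N-\Phi\Phi^T\|_2=O(\sqrt\nu)$ whp.*

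*Proof.* Since $N^2\preceq N$, light sets satisfy
$$\|N_{:,B}\|_2^2=\|(N^2)_{BB}\|_2\le\nu.\tag{7}$$
Put $\mu=\nu^2/L$, $b=\lceil c/(\mu\nu)\rceil$ for a large constant $c$, and $m=\lceil b/(\rho\nu^2)\rceil$. Draw $m$ samples, and let $Y$ have the corresponding columns $N_{:,t}/\sqrt{mp_t}$.

The ratio $\|N_{:,t}\|^2/p_t$ has mean at most $1$ under $p$. Call an index *small* if its ratio is at most $1/\rho$, *large* if it exceeds $\mu m$, and *medium* otherwise. Split $Y=[Y^{\rm s},Y^{\rm m},Y^{\rm l}]$ accordingly. This split is used only in the analysis. By Markov's inequality, the indices that are not small form a light set.

The outer product of a small or medium column has Frobenius norm at most $\mu$, and the second moments of these outer products sum to at most $\mu$. Bernstein's inequality and (7) give, whp,
$$\|Y^{\rm s}(Y^{\rm s})^T-N^2\|_2=O(\nu),\qquad\|Y^{\rm m}\|_2^2=O(\nu).$$
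Its scalar form gives $\|Y^{\rm s}\|_F^2+\|Y^{\rm m}\|_F^2=O(1)$, and shows that the number of large columns is $O(1/\mu)\le b/2$.

Form $\bar Y$ by setting the $b$ largest entries of each row to zero, breaking ties by column index. Row $t$ of $\bar Y$ is still computable from $x_t$. The three groups behave as follows.

- *Large columns.* A surviving entry is at most each of the $b/2$ or more deleted entries of its row that lie in small or medium columns. So $\|\bar Y^{\rm l}\|_F^2=O(1/(\mu b))=O(\nu)$.
- *Medium columns.* Nonnegativity gives $\|\bar Y^{\rm m}\|_2\le\|Y^{\rm m}\|_2$.
- *Small columns.* The matrix $Y^{\rm s}-\bar Y^{\rm s}$ has at most $b$ nonzero entries per row, and its squared column norms are at most $1/(\rho m)$. Cauchy–Schwarz in each row gives $\|Y^{\rm s}-\bar Y^{\rm s}\|_2^2\le b/(\rho m)\le\nu^2$.

Altogether $\|\bar Y\bar Y^T-N^2\|_2=O(\nu)$ and $\|\bar Y\|_F^2=O(1)$. By (7), $\|\bar Y_{B,:}\|_2^2=O(\nu)$ for light $B$.

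Put $S=\bar Y^T\bar Y$. Lemma 10 supplies $H$ with $\|H-S\|_2\le\Delta$, for a known $\Delta=O(\nu)$. Define $\Phi=\bar Y(H+2\Delta I)^{-1/4}$. Operator monotonicity gives
$$\bar Y(S+3\Delta I)^{-1/2}\bar Y^T\preceq\Phi\Phi^T\preceq\bar Y(S+\Delta I)^{-1/2}\bar Y^T .$$
For $s\ge0$ and $a>0$ we have $\sqrt s-\sqrt a\le s/\sqrt{s+a}\le\sqrt s$. So $\Phi\Phi^T$ is within $\sqrt{3\Delta}$ of $(\bar Y\bar Y^T)^{1/2}$, which in turn is within $O(\sqrt\nu)$ of $N$. ∎

**Theorem 12.** *Let $W$ be the Gaussian affinity matrix of any stream of $n$ points in $\mathbb R^d$. Let $k\ge1$, $\varepsilon,\eta,\delta\in(0,1)$, and $q=k+\lceil4/\varepsilon^2\rceil$. Algorithm 3 makes one pass and returns a map $\psi:\mathbb R^d\to\mathbb R^q$. Its space, its time per point, and the time to build and evaluate $\psi$ are polynomial in $d,k,1/\varepsilon$ and $\log(n/(\eta\delta))$.*

*Let $\Psi$ have rows $\psi(x_t)$, and let $\Psi_{(k)}$ consist of its first $k$ columns. With probability at least $1-\delta$,*
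$$\|W-\Psi\Psi^T\|_2\le\varepsilon\|W-W_k\|_F+\eta,\tag{8}$$
$$\|W-\Psi_{(k)}\Psi_{(k)}^T\|_F\le(1+\varepsilon)\|W-W_k\|_F+\eta.\tag{9}$$

*Proof.* Write $\mathcal T=\|W-W_k\|_F$. By Lemmas 1 and 6(a), the selected guess satisfies $\tau\le2\mathcal T+\eta$. Hence $f\le\mathrm{poly}\cdot(\mathcal T+\eta)$, with a polynomial that does not involve $\nu$.

*A first embedding.* Let $P=P_h$ for the final chain of Peel, and put $K^\perp=A(I-P)A^T$. Since $Z=ZP$, we have $K^\perp=E(I-P)E^T\preceq EE^T$. By (2) for the final chain,
$$K^\perp_{tt'}=\sum_j\sum_a\langle r_j(x_t),a\rangle\,\langle r_j(x_{t'}),a\rangle\,\langle\phi_{>j}(x_t),\phi_{>j}(x_{t'})\rangle ,$$
where $a$ runs over an orthonormal basis of $V_j$.

There are at most $h\ell D$ summands. Each is positive semidefinite and hence $\preceq EE^T$. Each becomes entrywise nonnegative after conjugation by the signs of $\langle r_j(x_t),a\rangle$. By Corollary 9, Lemma 11 applies to every conjugated summand divided by $f$. Restore the signs and the scale, and concatenate the resulting maps. This gives $\Phi$ with
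$$\|K^\perp-\Phi\Phi^T\|_2\le\xi f,\qquad\xi=c_1h\ell D\sqrt\nu\ge\nu,$$
for an absolute constant $c_1$. We will choose $\nu$ so that $\xi\le1/100$.

Write vectors of $U_h$ in its stored basis, and put $Y=[AP,\Phi]$. The rows of $Y$ are the values of a map computable in poly time. Since $\zeta\le\xi f$,
$$\|W-YY^T\|_2\le2\xi f.\tag{10}$$

*Its Gram matrix.* Write $Y=Z'+E'$ with $Z'=[Z,0]$ and $E'=[EP,\Phi]$. Then $\|E'E'^T-EE^T\|_2\le\xi f$. So $\|E'\|_2^2\le2f$, and $\|E'_{B,:}\|_2^2\le2\xi f$ for light $B$.

The matrix $\Omega=Z'^TZ'+fI$ is known from $\Omega_n$, and $\Omega\preceq2Y^TY+5fI$. The matrix $Y\Omega^{-1/2}$ has poly many columns and spectral norm at most $3$. By Corollary 9, its restriction to any light set has squared spectral norm at most $6\xi$. Apply Lemma 10 to it and conjugate the result by $\Omega^{1/2}$. We obtain $H\succeq0$ with
$$\pm(H-Y^TY)\preceq12\xi\,\Omega\preceq24\xi\,Y^TY+60\xi fI.\tag{11}$$

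*The output.* Let $\psi$ be the first embedding followed by projection onto the top $q$ eigenvectors of $H$, in decreasing order, padded with zeros if necessary.

For $q'\in\{k,q\}$, let $\Pi$ project onto the complement of the top $q'$ eigenvectors. Then $YY^T-\Psi_{(q')}\Psi_{(q')}^T=Y\Pi Y^T\succeq0$. Using (11) in both directions gives
$$\lambda_i(Y\Pi Y^T)\le(1+O(\xi))\,\lambda_{q'+i}(YY^T)+O(\xi f).$$
Combine this with (10) and $\lambda_{q'+i}(W)\le\mathcal T$. For all $i$,
$$-e\le\lambda_i\big(W-\Psi_{(q')}\Psi_{(q')}^T\big)\le\lambda_{q'+i}(W)+e,\qquad e=O\big(\xi(f+\mathcal T)\big).\tag{12}$$
Fix $\nu=1/\mathrm{poly}$ small enough that $\xi\le1/100$ and $e\le\varepsilon^2(\mathcal T+\eta)/(4k)$. Since $\lambda_{q+1}(W)\le\mathcal T/\sqrt{q-k}\le\varepsilon\mathcal T/2$, inequality (12) with $q'=q$ proves (8).

For (9), put $R=W-\Psi_{(k)}\Psi_{(k)}^T$ and $i_0=k+\lceil k/\varepsilon\rceil$. The matrix $R$ has at most $k$ negative eigenvalues, each at least $-e$. Bound $\lambda_i(R)$ from above by (12) for $i\le i_0$, and by $\lambda_i(W)$ for $i>i_0$. Minkowski's inequality gives
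$$\|R\|_F\le\Big(\mathcal T^2+\sum_{i=i_0+1}^{i_0+k}\lambda_i(W)^2\Big)^{1/2}+e\sqrt{i_0+k}\le\sqrt{1+\varepsilon}\,\mathcal T+\tfrac\varepsilon2(\mathcal T+\eta),$$
which proves (9).

*Resources.* There are $O(L)$ guesses. By Lemmas 6 and 8, every stored matrix has poly size whp, and we stop any copy that exceeds these sizes. The number of reservoirs is poly. Each update, and the final construction, consists of poly many operations on these objects. ∎

**Corollary 13.** *Let $L_0=\log(2n/\delta)$. For any stream, one pass yields an embedding for which, with probability $1-\delta$,*
$$\|W-\Psi\Psi^T\|_2\le\tfrac\varepsilon3\|W\|_F,\qquad\|W^2-\tilde W\|_2\le\varepsilon\|W\|_F^2\quad\text{for }\tilde W=(\Psi\Psi^T)^2 .$$
*Space and time per point are $O(d\,\varepsilon^{-2}L_0^3)+(L_0/\varepsilon)^{O(1)}$.*

*Proof.* First apply a Gaussian Johnson–Lindenstrauss map into $O(\varepsilon^{-2}L_0^3)$ dimensions. With probability $1-\delta/2$ it preserves all squared distances within a factor $1\pm\beta$, where $\beta=c\varepsilon/L_0$ for a small constant $c$.

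An entry $e^{-s}$ of $W$ then changes by at most $\beta se^{-(1-\beta)s}$. This is $O(c\varepsilon)e^{-s}$ for $s\le4L_0$, and at most $\beta/n$ otherwise. So $W$ changes by $O(c\varepsilon)\|W\|_F$ in Frobenius norm.

Apply Theorem 12 with $k=1$, accuracy and $\eta$ both equal to $c\varepsilon$, and failure probability $\delta/2$. Since $\|W\|_F\ge1$, the first bound follows. The second follows from $\|W^2-M^2\|_2\le\|W-M\|_2\,(2\|W\|_2+\|W-M\|_2)$. ∎

Informally, (8) says that the embedding captures every eigenvalue that stands out against the $\ell_2$ tail of the spectrum. Inequality (9) says that its first $k$ coordinates nearly solve the real relaxation of the coding objective used in [1, 2]. As in [1], the guarantees concern the embedding before signs are taken. We have not optimized the exponents, including the 14 in Lemma 3, and we report no experiments.
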